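# Smoothed Exact Penalties for Control Bounds under a State Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

*We consider planar Poisson control with Robin boundary conditions and smooth bounds $a\le u\le b$, $y\le d$, under a Slater condition and a strict boundary inequality for $d$. The control bounds are treated by Kaplan's smoothed exact penalty with weight $\delta$ and the state bound by the quadratic loss, with a common parameter $s$. We prove that a finite weight gives convergence for every target and every $b$ if and only if $a\le-\Delta d$. In that case large weights also enforce the control bounds exactly for small $s$. In general, the error remaining as $s\to0$ decays at least exponentially in $\delta$. We find the exact exponent when the state multiplier is nonzero and the state touches its bound at finitely many points, all with $a>-\Delta d$. An atom of mass $m$ contributes $4\pi/m$ at a nondegenerate contact and $8\pi/m$ at a degenerate one, whatever the order of degeneracy, and the smallest contribution is the exponent. Finally, weights $\kappa\ln(1/s)$ enforce the control bounds for small $s$ if $8\pi\kappa$ exceeds the supremum of the atoms of all multipliers. The constant $8\pi$ is sharp.*

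**2020 AMS subject classifications:** 49K20, 49M20, 65K10, 90C25

**Keywords:** Optimal control, elliptic equation, state constraint, exact penalty, logarithmic potential.

## 1 Problem and Optimality Conditions

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with boundary $\Gamma$. For $\alpha>0$, $q\in L_\infty(\Omega)$ and $a,b,d\in C^\infty(\bar\Omega)$ we study the problem

$$
\hat J(u):=\frac12\|Su-q\|^2+\frac\alpha2\|u\|^2\to\min!\quad\text{s.t.}\quad u\in U_{ad}:=\{u\in L_2(\Omega): a\le u\le b,\ Su\le d\}. \tag{1}
$$

Here $y=Su$ is the weak solution of $-\Delta y=u$ in $\Omega$, $y+\partial_ny=0$ on $\Gamma$, that is,

$$
E(y,w):=\int_\Omega\nabla y\cdot\nabla w+\int_\Gamma yw=(u,w)\qquad\forall w\in H^1(\Omega).
$$

The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are Lebesgue norms. Our standing assumptions are

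$$
a<b\ \text{ and }\ Sa<d\ \text{ in }\bar\Omega,\qquad d+\partial_nd\ge c_0>0\ \text{ a.e. on }\Gamma. \tag{2}
$$

Grossmann, Kunz and Meischner [9] applied Kaplan's function $\delta(t+\sqrt{t^2+s^2})$ (see [8]) to the bound $u\le b$. Without state constraints, they obtained convergence for a fixed large $\delta$ and feasibility for small positive $s$. They regard one-sided bounds as a simplification of the presentation. For an additional state bound, their Remark 3 suggests combining this penalty with the quadratic loss.

We ask whether the penalty on the controls is still exact in this combination. The measure that belongs to the state constraint enters the adjoint state, and hence the multiplier of the control bounds. It turns out that the upper control bound is harmless, while the lower one need not be. Theorem 2 shows that exactness for all $q$ and $b$ is equivalent to $a\le-\Delta d$. Theorems 3 and 4 give the size of the error when exactness fails. Theorem 5 shows how fast $\delta$ must grow to enforce the control bounds.

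The link between exact penalties and bounded multipliers is classical [1]. The closest regularity result is due to Casas, Mateos and Vexler [5], who prove boundedness of the adjoint state for smooth state bounds. Similar reasoning goes back to work on the biharmonic obstacle problem [3, 7]. It tolerates control bounds as long as $a<-\Delta d$ strictly, and we claim no novelty for bounded adjoints in that case. It cannot cover the basic case $u\ge0$, $y\le\text{const}$, in which unbounded adjoints do occur (Example 1).

Rates for the quadratic loss are derived in [10] for control bounds and in [13] for state bounds. Smoothed and exact penalties for the state constraint itself are studied in [11] and [6]. We know of no earlier necessary and sufficient criterion, or rate in the weight, for the present question.

We use some standard properties of $S$. It is self-adjoint, preserves nonnegativity, and is compact from $L_2(\Omega)$ to $C(\bar\Omega)$ (cf. [15]). Further, $\min S1>0$, by comparison with a small multiple of $e^{-k|x-p|^2}$, where $p\in\Omega$ and $k$ is large. For a measure $\mu$ on $\bar\Omega$ we define $S\mu$ by $(S\mu,u)=\int Su\,d\mu$. If $\mu\ge0$ has compact support in $\Omega$, then $S\mu$ has the lower semicontinuous representative $\int G(\cdot,\xi)\,d\mu(\xi)$, where

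$$
0\le G(x,\xi)=\frac1{2\pi}\ln\frac1{|x-\xi|}+R(x,\xi) \tag{3}
$$

is the Green function. The function $R$ is continuous on $\bar\Omega\times\Omega$ and harmonic in each variable in $\Omega$. The unit mass at $p$ is denoted by $\varepsilon_p$.

Problem (1) has a unique solution $\bar u$. We put

$$
\bar y:=S\bar u,\qquad \gamma:=d-\bar y\ge0,\qquad \mathcal C:=\{x\in\bar\Omega:\gamma(x)=0\}.
$$

**Theorem 1** *There is a measure $\bar\mu\ge0$ supported in $\mathcal C$ such that*

$$
\bar v:=S(\bar y-q)+S\bar\mu,\qquad\bar\lambda:=\alpha\bar u+\bar v\qquad\text{satisfy}\qquad(\bar\lambda,w-\bar u)\ge0\quad\text{for }a\le w\le b. \tag{4}
$$

*For an admissible control this condition is also sufficient for optimality. Moreover, $\mathcal C\cap\Gamma=\emptyset$.*

**Proof:** The first two statements are the multiplier rule for convex problems with a Slater point, here $u=a$ (see [4, 16]).

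Suppose that $p\in\mathcal C\cap\Gamma$. Let $t(x)$ be the distance from a supporting line of $\Omega$ at $p$, and set $\zeta=\frac{c_0}4t-kt^2+|x-p|^2$. Choose $k$ so large that $\bar u+\Delta d+\Delta\zeta\le0$. For small $r$ we have $\zeta\ge|x-p|^2$, $|\nabla\zeta|\le c_0/2$ and $\gamma\le c_0/2$ in $\bar\Omega\cap B_r(p)$. Let $\varphi=[r^2/2-\gamma-\zeta]_+$ on this set and $\varphi=0$ elsewhere. Then $\varphi\in H^1(\Omega)\cap C(\bar\Omega)$ and

$$
\|\nabla\varphi\|^2=(\bar u+\Delta d+\Delta\zeta,\varphi)-\int_\Gamma(d+\partial_nd-\gamma+\partial_n\zeta)\varphi\le0.
$$

Hence $\varphi=0$, which contradicts $\varphi(p)=r^2/2$. ■

We call any such $\bar\mu$ a *multiplier*. Condition (4) says that $\bar u=a$ where $\bar\lambda>0$ and $\bar u=b$ where $\bar\lambda<0$. Equivalently, $\bar u=\Pi(-\bar v/\alpha)$, where $\Pi$ is the pointwise projection onto $[a,b]$.

We fix a nonempty compact set $K\subset\Omega$ that contains $\mathcal C$ in its interior. Constants $c,C>0$ may depend on the data of (1), but not on $s$ or $\delta$.

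## 2 The Combined Penalty and Its Limit

For $s,\delta>0$ let

$$
\phi(t,s):=\delta\big(t+\sqrt{t^2+s^2}\big),\qquad\psi(t):=\delta\Big(1+\frac t{\sqrt{1+t^2}}\Big),
$$

so that $\partial_t\phi(t,s)=\psi(t/s)$. The functionals

$$
\Phi(u,s):=\int_\Omega\phi(a-u,s)+\phi(u-b,s),\qquad N(u):=\int_\Omega[a-u]_++[u-b]_+
$$

satisfy $2\delta N\le\Phi(\cdot,s)\le2\delta N+2\delta s|\Omega|$. The auxiliary problem is

$$
\hat J(u)+\Phi(u,s)+\frac1{2s}\|[Su-d]_+\|^2\to\min!\quad\text{s.t.}\quad u\in L_2(\Omega). \tag{5}
$$

Let $u(s)$ be its unique solution, $y(s):=Su(s)$ and $\mu(s):=[y(s)-d]_+/s$. The optimality condition reads

$$
\alpha u(s)+S(y(s)-q)+S\mu(s)=\lambda(s):=\psi\Big(\frac{a-u(s)}s\Big)-\psi\Big(\frac{u(s)-b}s\Big). \tag{6}
$$

Solving (6) pointwise for the control, as in the control reduction of [9], shows that $u(s)$ is continuous. Since $-\lambda(s)$ is the gradient of the convex functional $\Phi(\cdot,s)$ at $u(s)$,

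$$
(\lambda(s),w-u(s))\ge\Phi(u(s),s)-\Phi(w,s)\ge-2\delta s|\Omega|\qquad\text{for }a\le w\le b. \tag{7}
$$

We also need the solution $u_\delta$ of

$$
\hat J(u)+2\delta N(u)\to\min!\quad\text{s.t.}\quad Su\le d. \tag{8}
$$

With $y_\delta:=Su_\delta\le d$, it is characterized by the existence of a measure $\mu_\delta\ge0$ supported in $\{y_\delta=d\}$ such that

$$
v_\delta:=S(y_\delta-q)+S\mu_\delta,\qquad\lambda_\delta:=\alpha u_\delta+v_\delta\in-2\delta\,\partial N(u_\delta). \tag{9}
$$

In particular, $|\lambda_\delta|\le2\delta$. Pointwise, $u_\delta$ is the projection of $\Pi(-v_\delta/\alpha)$ onto the interval with endpoints $(-v_\delta\pm2\delta)/\alpha$. It is therefore a Lipschitz function of $(v_\delta,a,b)$, uniformly in $\delta$.

**Lemma 1** *For fixed $\delta$ we have $\|u(s)-u_\delta\|\to0$ as $s\to0$. If $\delta\to\infty$ and $\delta s\to0$, then $\|u(s)-\bar u\|\to0$. Further, $u_\delta=\bar u$ if and only if some multiplier satisfies $\|\bar\lambda\|_\infty\le2\delta$.*

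**Proof:** Put $F=\hat J+2\delta N$. For every $w$ with $Sw\le d$,

$$
F(u(s))+\frac1{2s}\|[y(s)-d]_+\|^2\le F(w)+2\delta s|\Omega|. \tag{10}
$$

Take $w=u_\delta$. Then $u(s)$ is bounded as $s\to0$, and each weak accumulation point solves (8). Since $F-\frac\alpha2\|\cdot\|^2$ is weakly lower semicontinuous, (10) also gives $\limsup\|u(s)\|\le\|u_\delta\|$. So the convergence is strong.

The second statement follows in the same way from $w=\bar u$, because then $N(u(s))\to0$.

Finally, $-2\delta\,\partial N(\bar u)$ consists of the functions bounded in modulus by $2\delta$ that are positive only where $\bar u=a$ and negative only where $\bar u=b$. Comparing (4) with (9) proves the last statement. ■

**Lemma 2** *There is a constant $C_0$ such that, for $\delta s\le1$ and $s\le\min(b-a)$, we have $\|\mu(s)\|_1\le C_0$ and, at each point of $\bar\Omega$,*

$$
\begin{aligned}
u(s)\le a\quad&\Longrightarrow\quad S\mu(s)\ge\delta-C_0,\\
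u(s)\ge a\quad&\Longrightarrow\quad S\mu(s)\le\delta+C_0,\\
u(s)\ge a+s\quad&\Longrightarrow\quad S\mu(s)\le\delta/2+C_0.
\end{aligned} \tag{11}
$$

*If also $\delta>C_0$, then $u(s)<b$ in $\bar\Omega$. The masses of all $\mu_\delta$ and of all multipliers are at most $C_0$.*

**Proof:** Inequality (10) with $w=a$ bounds $\|u(s)\|$, and hence $\|S(y(s)-q)\|_\infty$. Since $y(s)\ge d$ on the support of $\mu(s)$, (7) with $w=a$ yields

$$
\min(d-Sa)\,\|\mu(s)\|_1\le(\hat J'(u(s)),a-u(s))+2|\Omega|\le C.
$$

The same test applies to (9) and (4).

By (6), $S\mu(s)$ differs from $\lambda(s)-\alpha u(s)$ by a uniformly bounded function. Now (11) follows from the monotonicity and positivity of $\psi$, together with

$$
\psi(0)=\delta,\qquad\psi(-1)<\frac\delta2,\qquad\psi\Big(\frac{a-b}s\Big)\le\frac{\delta s^2}{2(b-a)^2}\le C.
$$

At a point where $u(s)\ge b$, the same facts give $0\le S\mu(s)\le C_0-\delta$. ■

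**Lemma 3** *Let $\delta>C_0$, $\delta s\le1$ and $\operatorname{supp}\mu(s)\subset K$. For sufficiently small $s$ we have $\|\mu(s)\|_\infty\le Cs^{-1/2}$. If in addition $u(s)\ge a$ in $\Omega$, then*

$$
\alpha\|u(s)-\bar u\|^2+\int_\Omega\gamma\,\mu(s)\le C(s^{1/2}+\delta s). \tag{12}
$$

**Proof:** Since $u(s)<b$, we have $\Delta(y(s)-d)\ge-C$. The mean value inequality on discs of radius $r=s^{1/4}$ centred in $K$ gives

$$
\max_K\,(y(s)-d)\le\frac{s\|\mu(s)\|_1}{\pi r^2}+Cr^2\le Cs^{1/2}.
$$

This variant of the argument in [13] proves the first claim.

Let $e=u(s)-\bar u$. By (4), (6) and (7),

$$
\alpha\|e\|^2+\|Se\|^2+\int Se\;\mu(s)-\int Se\,d\bar\mu=(\lambda(s)-\bar\lambda,e)\le2\delta s|\Omega|.
$$

Here $Se\ge\gamma$ on the support of $\mu(s)$, and $Se=y(s)-d\le Cs^{1/2}$ on $\mathcal C$. This gives (12). ■

## 3 A Criterion for Exactness

Raising a control to its lower bound raises the state, and so may destroy the state constraint. If $a\le-\Delta d$, this can be repaired by removing at most the same amount of control elsewhere. The construction is a form of partial balayage [12], and its pointwise bound is the Lewy–Stampacchia inequality [14].

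**Lemma 4** *Let $a\le-\Delta d$ in $\Omega$. For every $u\in L_2(\Omega)$ with $Su\le d$ there is $\tilde u\in U_{ad}$ with*

$$
\|\tilde u-u\|_1\le2N(u)\qquad\text{and}\qquad0\le\tilde u-a\le[u-a]_+.
$$

**Proof:** Set $u_1=\min\{u,b\}$, so that $Su_1\le d$. Let $\tilde u$ minimize the convex functional $(S(w-u_1),w-u_1)$ subject to $a\le w\le\max\{u_1,a\}$. Put $z=S(\tilde u-u_1)$. By optimality, $\tilde u=a$ where $z>0$, and $\tilde u\ge u_1$ where $z<0$. Hence

$$
E([-z]_+,[-z]_+)=-(\tilde u-u_1,[-z]_+)\le0,
$$

and so $z\ge0$. Testing with the constant $1$ gives $\int_\Omega(\tilde u-u_1)=\int_\Gamma z\ge0$. Therefore

$$
\|\tilde u-u_1\|_1\le2\int_\Omega[\tilde u-u_1]_+\le2\int_\Omega[a-u]_+.
$$

Together with $\|u_1-u\|_1=\int_\Omega[u-b]_+$ this proves the first estimate. The second one and the control bounds hold by construction.

Finally, $w:=S\tilde u-d\le z$, so $\tilde u=a$ where $w>0$. Consequently

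$$
E([w]_+,[w]_+)=(a+\Delta d,[w]_+)-\int_\Gamma(d+\partial_nd)[w]_+\le0,
$$

which shows $S\tilde u\le d$. ■

The next lemma produces problems with a prescribed local contact.

**Lemma 5** *Let $p\in\Omega$ and $m>0$. Let $\gamma_0\ge0$ be smooth near $p$, with $\gamma_0(p)=0$ and $\Delta\gamma_0=a+\Delta d$. Then there are $q\in L_\infty(\Omega)$ and a constant $b>\max a$ such that $\gamma=\gamma_0$ near $p$, $\mathcal C\subset\{\gamma_0=0\}$, $\bar u$ is smooth with $\bar u<b$, and $m\varepsilon_p$ is a multiplier.*

**Proof:** Put $D=d-Sa$ and $G_p=G(\cdot,p)$. The function $H=D-\gamma_0$ is harmonic near $p$, and $H\ge2\eta>0$ on a small closed disc $B\subset\Omega$ centred at $p$. Choose $\tau>0$ such that $\tau G_p<\min\{\eta,\min D\}$ outside the concentric disc of half the radius. Let $\beta$ be smooth and convex, with $\beta(t)=[t]_+$ for $|t|\ge\eta$. Define

$$
Y=H-\beta(H-\tau G_p)\quad\text{in }B,\qquad Y=\tau G_p\quad\text{in }\bar\Omega\setminus B.
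$$

The two expressions agree near $\partial B$, and $Y=H$ near $p$. Moreover $Y\le H$ in $B$ and $Y<D$ outside $B$. In $B\setminus\{p\}$ we have $-\Delta Y=\beta''\,|\nabla(H-\tau G_p)|^2$. Thus $-\Delta Y$ is a nonnegative function in $C_c^\infty(\Omega\setminus\{p\})$.

Set $\bar u=a-\Delta Y$ and take $b>\max\bar u$. Then $\bar y=Sa+Y$, and $\gamma=D-Y$ has the stated properties.

Choose $\chi\in C_c^\infty(\Omega\setminus\{p\})$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\Delta Y$. Choose $k$ so large that $h:=\alpha\bar u+mG_p+kS1\ge0$, and put $q=\bar y-k-\Delta(\chi h)$. Then $S(\bar y-q)=kS1-\chi h$. For $\bar\mu=m\varepsilon_p$ we obtain $\bar\lambda=(1-\chi)h$. This function is nonnegative and vanishes where $\bar u>a$. By Theorem 1, $\bar u$ is optimal. ■

**Theorem 2** *Fix $\Omega,\alpha,a,d$ as in Section 1, and let $q\in L_\infty(\Omega)$ and the smooth bound $b>a$ vary. The following statements are equivalent.*

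*(A) $a\le-\Delta d$ in $\Omega$.*

*(B) For all $q,b$, some multiplier has a bounded adjoint state $\bar v$.*

*(C) For all $q,b$, there is $\delta>0$ such that $\|u(s)-\bar u\|\to0$ as $s\to0$.*

*(D) For all $q,b$ and every sufficiently large $\delta$, there is $s_0>0$ such that $a<u(s)<b$ in $\bar\Omega$ for $s\le s_0$.*

*If (A) holds, then (C) is true for every positive*

$$
\delta\ge\|\alpha a+S(\bar y-q)\|_\infty, \tag{13}
$$

*and $\|u(s)-\bar u\|=O(s^{1/4})$ for every sufficiently large $\delta$.*

**Proof:** By Lemma 1, (B) and (C) are equivalent. Under (D) the limit $u_\delta$ is admissible and so equals $\bar u$. Thus (D) implies (C).

*(B) implies (A).* Suppose that $(a+\Delta d)(p)>0$ for some $p\in\Omega$. Subtracting a harmonic polynomial from $d-Sa$, we obtain a function

$$
\gamma_0=\tfrac14(a+\Delta d)(p)\,|x-p|^2+O(|x-p|^3)
$$

to which Lemma 5 applies. In the resulting problem $\mathcal C=\{p\}$, so every multiplier has the form $m'\varepsilon_p$. The open set $\{\bar u>a\}$ is nonempty because $Sa<d$. On this set $\bar\lambda=0$ for every multiplier. Since $G_p$ does not vanish on any open set, $m'=m$. So the only adjoint state is unbounded.

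*(A) implies (C).* Put $\ell=\alpha a+S(\bar y-q)$ and $J_1(u)=(\ell,u)+\frac\alpha2\|u-a\|^2$. Since $J_1'(\bar u)=\hat J'(\bar u)$, the control $\bar u$ minimizes $J_1$ on $U_{ad}$, and

$$
\hat J(u)-\hat J(\bar u)=J_1(u)-J_1(\bar u)+\tfrac12\|S(u-\bar u)\|^2.
$$

If $Su\le d$, Lemma 4 gives

$$
J_1(\bar u)\le J_1(\tilde u)\le J_1(u)+2\|\ell\|_\infty N(u).
$$

Under (13), $\bar u$ therefore solves (8), and Lemma 1 applies.

*(A) implies (D).* Let $\delta>C_0$ satisfy (13). Then $y(s)\to\bar y$ uniformly. For small $s$, Lemma 2 applies and $\mu:=\mu(s)$ is supported in $K$. Consider the set

$$
O=\{x\in\bar\Omega:S\mu(x)>\delta/2+C_0\}.
$$

By (11), $u(s)<a+s$ in $O$. Hence (A) gives $\Delta(y(s)-d)\ge-s$ in $O\cap\Omega$. It follows that $\mu+|x|^2/4$ is subharmonic there, as the maximum of two subharmonic functions.

Let $\sigma=\frac12\operatorname{dist}(K,\Gamma)$ and $x\in O$. If $\operatorname{dist}(x,K)\ge\sigma$, then $S\mu(x)\le C$ by (3). Otherwise let $r\le\sigma$ be maximal such that the open disc $B_r(x)$ lies in $O$. The mean value inequality gives $\mu\le Cr^{-2}$ in $B_{r/2}(x)$. Together with $\|\mu\|_1\le C_0$ this yields

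$$
\int_\Omega\ln\Big(1+\frac r{|x-\xi|}\Big)\mu(\xi)\,d\xi\le C. \tag{14}
$$

If $r=\sigma$, then (3) and (14) again show $S\mu(x)\le C$. If $r<\sigma$, there is $x'\in\Omega\setminus O$ with $|x'-x|=r$. Since $|x'-\xi|\le|x-\xi|+r$, we obtain $S\mu(x)\le S\mu(x')+C$ from (3) and (14).

Altogether, $\max S\mu\le\delta/2+C$ with $C$ independent of $\delta$. For large $\delta$, the first line of (11) excludes $u(s)\le a$ at every point. Lemma 2 gives $u(s)<b$, and (12) gives the rate. ■

**Remark 1** The right-hand side of (13) does not contain the state multiplier. It is at most

$$
\alpha\|a\|_\infty+\|S\|_{L_2\to C}\,(2\hat J(a))^{1/2}.
$$

Under (A), a weight that guarantees convergence can thus be chosen in advance, independently of $b$, $d$ and the Slater margin. □

## 4 Sharp Dependence on the Weight

We now drop condition (A). By Lemma 1, $e:=u_\delta-\bar u$ is the error that remains as $s\to0$.

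**Lemma 6** *For every finite measure $\nu\ge0$ on $\bar\Omega$ and every $\tilde\lambda\in-2\delta\,\partial N(\bar u)$,*

$$
\alpha\|e\|^2+\int\gamma\,d\mu_\delta\le\int\gamma\,d\nu+\|\hat J'(\bar u)+S\nu-\tilde\lambda\|\,\|e\|.
$$

**Proof:** By (9),

$$
\lambda_\delta-\tilde\lambda=\alpha e+S^2e+S(\mu_\delta-\nu)+\big(\hat J'(\bar u)+S\nu-\tilde\lambda\big).
$$

Take the inner product with $e$. The left-hand side becomes nonpositive, by monotonicity of $\partial N$. It remains to note that $Se\le\gamma$, with equality on the support of $\mu_\delta$. ■

**Theorem 3** *Let $m\ge0$ be the largest mass that a given multiplier assigns to a point. For every $\theta>0$ with $\theta m<4\pi$ there is $C_\theta$ such that*

$$
\|u_\delta-\bar u\|\le C_\theta\,e^{-\theta\delta}\qquad\text{for all large }\delta.
$$

**Proof:** The function $\hat J'(\bar u)$ is bounded, so $\bar\lambda=\hat J'(\bar u)+S\bar\mu$ is bounded below. For large $\delta$, Lemma 6 with $\nu=\bar\mu$ and $\tilde\lambda=\min\{\bar\lambda,2\delta\}$ gives $\alpha\|e\|\le\|[\bar\lambda-2\delta]_+\|$.

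We now use the argument of Brezis and Merle [2]. Each point of $\bar\Omega$ is the centre of a disc $B$ with $m':=\bar\mu(B)<4\pi/\theta$. If $m'=0$, then $\bar\lambda$ is bounded on the concentric disc of half the radius. Otherwise (3) and Jensen's inequality show that there

$$
e^{\theta\bar\lambda(x)}\le\frac C{m'}\int_B|x-\xi|^{-\theta m'/(2\pi)}\,d\bar\mu(\xi).
$$

The right-hand side is integrable in $x$. By compactness, $e^{\theta\bar\lambda}\in L_1(\Omega)$. Since $[t]_+^2\le Ce^{\theta t}$, we conclude that $\|[\bar\lambda-2\delta]_+\|^2\le Ce^{-2\theta\delta}$. ■

The lower bounds rest on the fact that a measure with bounded potential cannot be too concentrated.

**Lemma 7** *Let $\mu\ge0$ be a finite measure supported in $K$, with $S\mu\le\Lambda$ on its support. If $B$ is a disc with centre $p$ and $m':=\mu(B)>0$, then*

$$
\int_B|\xi-p|^2\,d\mu(\xi)\ge c\,m'e^{-4\pi\Lambda/m'},
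$$

*where $c$ depends only on $\Omega$ and $K$.*

**Proof:** Take means over $B\times B$ with respect to $\mu\otimes\mu/m'^2$. By (3), the mean of $\ln|x-\xi|^2$ is at least $-4\pi\Lambda/m'-4\pi\max_{K\times K}|R|$. Apply Jensen's inequality and $|x-\xi|^2\le2|x-p|^2+2|\xi-p|^2$. ■

**Theorem 4** *Suppose that $\mathcal C=\{p_1,\dots,p_n\}$, that $a+\Delta d>0$ on $\mathcal C$, and that $\bar\mu=\sum_jm_j\varepsilon_{p_j}\ne0$ is a multiplier. Then the multiplier is unique and $\gamma\in C^2(\Omega)$. Put $k_j=1$ if the Hessian $\nabla^2\gamma(p_j)$ is nonsingular and $k_j=2$ otherwise, and let*

$$
\theta_*:=\min_{m_j>0}\frac{4\pi k_j}{m_j}.
$$

*Then*

$$
c\,e^{-\theta_*\delta}\le\|u_\delta-\bar u\|\le C\,e^{-\theta_*\delta}\qquad\text{for all large }\delta.
$$

**Proof:** *Step 1: preparations.* Near each atom, $\bar\lambda>0$ and so $\bar u=a$. Elsewhere in $\Omega$, $\bar v$ is of class $C^1$. Thus $\bar u=\Pi(-\bar v/\alpha)$ is locally Lipschitz. Since $\Delta\gamma=\bar u+\Delta d$, we have $\gamma\in C^2(\Omega)$, and $\gamma$ is smooth near each atom.

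We have $\bar u\not\equiv a$, because $Sa<d$. By connectedness there is a closed disc $\omega\subset\Omega\setminus\mathcal C$ on which $a<\bar u<b$, and hence $\bar\lambda=0$.

Identify $\mathbb R^2$ with $\mathbb C$. Since $G(x,\cdot)$ is harmonic near $p_j$, we have, uniformly for $x\in\omega$,

$$
G(x,p_j+z)=\operatorname{Re}\sum_{l=0}^2g_{jl}(x)z^l+O(|z|^3). \tag{15}
$$

Here $g_{j0}=G(\cdot,p_j)$. For $l=1,2$, the function $g_{jl}$ differs from $(2\pi l)^{-1}(x-p_j)^{-l}$ by a complex-valued harmonic function in $\Omega$. Consider the real-linear map

$$
(M_{jl})\mapsto\operatorname{Re}\sum_{j,l}M_{jl}\,g_{jl}\in L_2(\omega),\qquad M_{j0}\in\mathbb R,\quad M_{j1},M_{j2}\in\mathbb C. \tag{16}
$$

It is injective. Indeed, a combination that vanishes in $\omega$ vanishes in $\Omega\setminus\mathcal C$ by analyticity, and its singularities then force all coefficients to be zero. Since $\bar\lambda=0$ in $\omega$ for every multiplier, this also proves uniqueness.

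Choose disjoint closed discs $B_j\subset\Omega\setminus\omega$ with centres $p_j$. If $m_j>0$, take $B_j$ so small that

$$
m_jG>\|\hat J'(\bar u)\|_\infty\quad\text{on }B_j\times B_j. \tag{17}
$$

Then $\bar u=a$ in $B_j$. For $m_j>0$ put $r_j=e^{-4\pi\delta/m_j}$, so that $\frac{m_j}{2\pi}\ln(1/r_j)=2\delta$. Let $\rho_k$ be the largest $r_j$ with $k_j=k$, or zero if there is none. Then

$$
\rho:=\max\{\rho_1,\rho_2^2\}=e^{-\theta_*\delta}.
$$

*Step 2: the upper bound.* We obtain $\nu$ from $\bar\mu$ by spreading each atom with $k_j=2$ uniformly over a segment. The segment has midpoint $p_j$, half-length $Lr_j$, and direction in the kernel of $\nabla^2\gamma(p_j)$. The constant $L$ is fixed below.

Along this segment $\gamma$ is smooth and nonnegative, and it vanishes at $p_j$ together with its first two derivatives. So the third derivative vanishes as well, and

$$
\int\gamma\,d\nu\le C\rho_2^4.
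$$

Let $\lambda_\nu=\hat J'(\bar u)+S\nu$, and consider a disc $B_j$ with $m_j>0$. By (17), $\lambda_\nu>0$ in $B_j$ for large $\delta$.

- If $k_j=1$, then (3) gives $\lambda_\nu-2\delta\le\frac{m_j}{2\pi}\ln(Cr_j/|x-p_j|)$ in $B_j$. The positive part has $L_2(B_j)$-norm at most $Cr_j$.
- If $k_j=2$, we use that the mean of $\ln(1/|x-\xi|)$ over a segment of half-length $l$ is at most $1+\ln(1/l)$. This gives $\lambda_\nu\le2\delta-\frac{m_j}{2\pi}\ln L+C$ in $B_j$, with $C$ independent of $L$ for large $\delta$. We fix $L$ such that $\lambda_\nu\le2\delta$ there.

Outside these discs $\bar\lambda$ is bounded. There $|\lambda_\nu-\bar\lambda|\le C\rho_2^2$, because the first-order term in the expansion of $G(x,\cdot)$ cancels on each segment.

Take $\tilde\lambda=\min\{\lambda_\nu,2\delta\}$ in the discs with $m_j>0$ and $\tilde\lambda=\bar\lambda$ elsewhere. Lemma 6 yields

$$
\alpha\|e\|^2+\int\gamma\,d\mu_\delta\le C(\rho_2^4+\rho\|e\|). \tag{18}
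$$

In particular, $\|e\|\le C\rho$.

*Step 3: the error controls the second moments of $\mu_\delta$.* Since $y_\delta\to\bar y$ uniformly, the support of $\mu_\delta$ shrinks to $\mathcal C$. The masses are bounded by Lemma 2, so the functions $v_\delta$ are equicontinuous in $\omega$ for large $\delta$. By the pointwise formula after (9), so are the $u_\delta$. Hence $u_\delta\to\bar u$ uniformly in $\omega$, and $\lambda_\delta=0$ there for large $\delta$. Subtracting (4) from (9) gives

$$
S(\mu_\delta-\bar\mu)=-\alpha e-S^2e\quad\text{in }\omega.
$$

Write $z=\xi-p_j$ in $B_j$ and put

$$
M_{jl}=\int_{B_j}z^l\,d(\mu_\delta-\bar\mu),\qquad T_j=\int_{B_j}|z|^2\,d\mu_\delta,\qquad T=\sum_jT_j.
$$

From (15) and the injectivity of the finite-dimensional map (16) we obtain

$$
\sum_{j,l}|M_{jl}|\le C\|e\|+o(1)\,T\qquad(\delta\to\infty). \tag{19}
$$

Taylor's formula gives, with some $c_j\in\mathbb C$,

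$$
\gamma(p_j+z)=\tfrac14\Delta\gamma(p_j)|z|^2+\operatorname{Re}(c_jz^2)+o(|z|^2),
$$

and $\Delta\gamma(p_j)\ge(a+\Delta d)(p_j)>0$. Integration against $\mu_\delta$ leads to

$$
cT\le\int\gamma\,d\mu_\delta+C\sum_j|M_{j2}|+o(1)\,T.
$$

Moreover, $\int\gamma\,d\mu_\delta=\int Se\,d\mu_\delta\le C\|e\|$. With (19) we conclude that

$$
T+\sum_j|M_{j0}|\le C\|e\|. \tag{20}
$$

*Step 4: the lower bound.* We use the argument of [3, 5] to bound the potential on the contact set. Consider the open subset of $\Omega$ on which $v_\delta>2\delta+\alpha(\|\Delta d\|_\infty+1)$. There $\lambda_\delta\le2\delta$ implies $\Delta(y_\delta-d)\ge1$. So this set contains no maximum point of $y_\delta-d$, and therefore

$$
S\mu_\delta\le2\delta+C\quad\text{on the support of }\mu_\delta.
$$

By (20) and Step 2, $\delta\,|\mu_\delta(B_j)-m_j|\le C\delta\rho\to0$. Lemma 7 now shows

$$
T_j\ge c\,e^{-8\pi\delta/m_j}=c\,r_j^2\qquad\text{if }m_j>0.
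$$

With (20) this gives $\|e\|\ge c\rho_2^2$.

If $k_j=1$, then $\gamma\ge c|z|^2$ near $p_j$. Hence (18) and the bound just proved imply

$$
c\rho_1^2\le\int\gamma\,d\mu_\delta\le C(\|e\|^2+\rho_1\|e\|).
$$

So also $\|e\|\ge c\rho_1$, and altogether $\|e\|\ge c\rho$. ■

**Remark 2** At a degenerate contact an atom can spread along a segment at almost no cost, which doubles its exponent. Further flatness brings no gain. The spreading creates a second moment that is visible in $\omega$, where the control responds linearly to the adjoint state. □

Finally, we let the weight grow as $s$ decreases. Let $m^*$ be the supremum of $\bar\mu(\{x\})$ over all points $x$ and all multipliers $\bar\mu$. It is finite by Lemma 2.

**Theorem 5** *Let $\delta=\kappa\ln(1/s)$ with a constant $\kappa>0$.*

*(i) If $\kappa>m^*/(8\pi)$, then $a<u(s)<b$ in $\bar\Omega$ for all small $s$, and $\|u(s)-\bar u\|=O(s^{1/4})$.*

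*(ii) Under the assumptions of Theorem 4, suppose that $\kappa<m_j/(8\pi)$ for some $j$ with $k_j=1$. Then $u(s)$ violates the lower bound for all small $s$.*

**Proof:** By Lemma 1, $u(s)\to\bar u$ in $L_2(\Omega)$ and $y(s)\to\bar y$ uniformly. So Lemmas 2 and 3 apply for small $s$, and $u(s)<b$. Every weak-$*$ accumulation point of $\mu(s)$ is supported in $\mathcal C$. Passing to the limit in (7) shows that it is a multiplier.

(i) Suppose that $u(s)(x_s)\le a(x_s)$ along a sequence $s\to0$. By (11), $S\mu(s)(x_s)\ge\kappa\ln(1/s)-C_0$. Pass to a subsequence on which $x_s$ converges to a point $x_*$ and $\mu(s)$ converges weakly-$*$.

Choose $m'$ with $m^*<m'<8\pi\kappa$. There is a closed disc $B$ centred at $x_*$ such that eventually $\int_B\mu(s)\le m'$. With $r=s^{1/4}$, formula (3) gives

$$
S\mu(s)(x_s)\le\frac{m'}{2\pi}\ln\frac1r+\frac{\|\mu(s)\|_\infty}{2\pi}\int_{|z|<r}\ln\frac r{|z|}\,dz+C\le\frac{m'}{8\pi}\ln\frac1s+C,
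$$

where Lemma 3 was used in the last step. This is a contradiction. The rate follows from (12).

(ii) Suppose that $u(s)\ge a$ in $\Omega$ along a sequence $s\to0$. By (11), $S\mu(s)\le\delta+C_0$. Since the multiplier is unique, $m_s:=\int_{B_j}\mu(s)\to m_j$. Lemma 7, the quadratic growth of $\gamma$ at $p_j$ and (12) yield

$$
c\,s^{4\pi\kappa/m_s}\le\int_{B_j}|\xi-p_j|^2\mu(s)\le C\int_\Omega\gamma\,\mu(s)\le Cs^{1/2}.
$$

This forces $\kappa\ge m_j/(8\pi)$, contrary to the assumption. ■

**Remark 3** In the setting of Theorem 4, the threshold for $\kappa$ is exactly $m^*/(8\pi)$ if one of the heaviest atoms lies at a nondegenerate contact. We do not determine it otherwise. We also do not claim that the order $s^{1/4}$ is optimal. Theorems 2 and 5 enforce only the control bounds exactly. By Lemma 3, the state bound is then violated by at most $O(s^{1/2})$. □

## 5 Examples

The cases above already occur for constant $a$ and $d$. We assume $0\in\Omega$ and apply Lemma 5 with $p=0$ and any $m>0$.

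**Example 1** Let $a\le0<d$. Then (2) and (A) hold for every $b>a$, so a finite weight gives convergence and enforces the control bounds for small $s$. This covers the bounds $-4\le u\le12$ and $y\le1.2$, which are used separately in the experiments of [9], when they are imposed together.

For $a=0$ we may take $\gamma_0\equiv0$ in Lemma 5. The resulting problem has the multiplier $m\varepsilon_0$, whose adjoint state is unbounded. Thus "some multiplier" in (B) cannot be replaced by "every multiplier".

**Example 2** Let $a>0$ and $d>a\max S1$. Then (A) fails, however small $a$ is. The choice

$$
\gamma_0(x)=\frac a4|x|^2
$$

gives a single nondegenerate contact. No fixed weight yields convergence, and $\|u_\delta-\bar u\|$ has exact order $e^{-4\pi\delta/m}$. For small $s$, the weights $\kappa\ln(1/s)$ enforce the control bounds if $\kappa>m/(8\pi)$ and fail to do so if $\kappa<m/(8\pi)$. Hence the constants in Theorems 3 and 5 are sharp.

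**Example 3** With $a$ and $d$ as in Example 2, take

$$
\gamma_0(x)=\frac a2x_2^2+x_1^4-6x_1^2x_2^2+x_2^4.
$$

Then $\Delta\gamma_0=a$, and $\gamma_0>0$ for $0<|x|^2<a/12$. The only contact point is the origin, where the Hessian is singular. The state multiplier is the same as in Example 2, but the remaining error now has exact order $e^{-8\pi\delta/m}$.
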